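\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\arsinh}{arsinh}
\allowdisplaybreaks

\begin{document}

\title{Exact and Efficient Inference about Extreme Quantiles with Tail Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies confidence limits for an extreme quantile when the $m$ largest observations are censored, the next $k$ are used, and the location, scale, and index of the generalized Pareto tail are all unknown. First, we prove that for every sufficiently large fixed $k$ there are finite, equivariant, randomized limits whose coverage equals the nominal level exactly, for every real tail index. This gives exact equal-tailed intervals and an exactly median unbiased estimator, both in generalized Pareto samples and in the fixed-$k$ limit experiment. Second, exactness costs nothing to first order: for every tail index above $-1/2$, the limits attain the accuracy of maximum likelihood as $k$ grows. Third, the conditional tail expectation behaves differently. In the limit experiment, no bounded equivariant interval for it has constant positive coverage on any interval of tail indices in $(0,1)$.

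\medskip\noindent\textbf{Keywords:} Extreme Value theory, extreme quantile, fixed-$k$ asymptotics, similar test, median unbiasedness
\end{abstract}

\section{Introduction}

Extreme quantiles are standard measures of tail risk, and they are often needed where the data stop. High earnings in the Current Population Survey are topcoded, and the worst macroeconomic disasters tend to be missing from historical records. Wang and Xiao (2020) develop inference for such data by approximating the tail with the generalized Pareto distribution (GPD). This article asks whether confidence statements in that model can be made exact, and at what cost in length.

Suppose the $m$ largest of $n$ observations are censored, the next $k$ are used, and the target is the $1-h/n$ quantile. Order statistics provide exact distribution-free limits, but censoring removes the useful ones. With $h=1$ and $m=4$, the number censored in the disaster application of Wang and Xiao, the largest uncensored observation exceeds the target with probability about $0.004$. A useful upper limit must therefore extrapolate. Equivariance eliminates the location and the scale. The tail index $\xi$, which governs the extrapolation, remains as a nuisance parameter.

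Existing methods treat this parameter in one of two ways. The first lets $k$ diverge and obtains the nominal coverage in the limit. Examples are the maximum likelihood intervals of Smith (1987) and Wang and Xiao (2020), and the fiducial intervals of Wandler and Hannig (2012). The second, due to M\"uller and Wang (2017), keeps $k$ fixed and bounds the coverage from below over a bounded range of $\xi$, using the numerical method of Elliott, M\"uller, and Watson (2015). Wang and Xiao extend it to censored data, tune the coverage by simulation on a grid of 50 values of $\xi$, and switch between the two approaches at $k=250$. In the same spirit, M\"uller and Wang (2019) compute estimators that are nearly quantile unbiased. To our knowledge, it has not been known whether extrapolating confidence limits with exactly constant coverage exist, even without censoring. The answer is not obvious. In the Behrens--Fisher problem, regular exact tests based on the sufficient statistics do not exist (Linnik, 1968), although exact randomized ones do (Scheff\'e, 1943).

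We show that exact limits exist and can also be asymptotically efficient. One sequence of procedures has exactly the nominal coverage at each fixed $k\ge k_0$, for all real $\xi$, and has the limiting distribution of the maximum likelihood limits for all $\xi>-1/2$. Thus the validity at fixed $k$ and the efficiency at large $k$ that motivate the switching rule are compatible. The result is an existence theorem. Our limits are randomized, and we do not obtain a practical value of $k_0$.

The proof estimates a coverage error without bias and then cancels it. Its starting point is the three-point ``elemental'' statistic that McRobie (2013a) shows to be unbiased for $\xi$. We derive its entire distribution: it is $\xi$ times a standard exponential variable, plus independent noise with a known law. Consequently, a large class of analytic functions of $\xi$ have bounded unbiased estimators. We then design an efficient pilot limit whose coverage error can be estimated in this way, from a vanishing fraction of the data and by a uniformly small statistic. A rare randomized adjustment removes the error exactly. McRobie (2013b) studies the related problem of predicting a future observation and obtains approximate probability matching. Our target is instead a fixed parameter.

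Exactness does not carry over to every tail feature. Wang and Xiao (2020) suggest treating the conditional tail expectation in the same way as the quantile. We prove that in the limit experiment it admits neither an exact bounded equivariant interval nor an exactly median unbiased equivariant estimator, whatever the value of $k$.

Section \ref{sec main} states the main result, and Section \ref{sec construction} describes the construction. Section \ref{sec cte} treats the conditional tail expectation, and Section \ref{sec conclusion} concludes. The Appendix contains the details of the pilot limit and the proofs.

\section{Exact Confidence Limits for Extreme Quantiles\label{sec main}}

Fix an integer $m\ge0$ and a number $h>0$. Write $K=m+k$, assume $K>h$, and define
\[
\phi_\xi(t)=\int_0^t e^{\xi t'}dt'=\frac{e^{\xi t}-1}{\xi},\qquad L=\log(K/h).
\]

\begin{condition}\label{cond model}
For a known $n\in\{K,K+1,\ldots\}\cup\{\infty\}$, we observe $\mathbf X=(X_{m+1},\ldots,X_K)^{\intercal}$, where
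\[
X_i=\mu+\sigma\phi_\xi(-\log\Gamma_i)
\]
and $(\mu,\sigma,\xi)\in\R\times(0,\infty)\times\R$ is unknown. If $n<\infty$, then $\Gamma_1<\Gamma_2<\cdots$ are the order statistics of $n$ independent uniform variables on $(0,n)$. If $n=\infty$, they are the arrival times of a unit rate Poisson process.
\end{condition}

For finite $n$, the $X_i$ are the descending order statistics of a sample from the three-parameter GPD. For $n=\infty$, Condition \ref{cond model} is the fixed-$k$ limit experiment of Wang and Xiao (2020, Section 3). As in that section, $m$ is deterministic. In both cases the target quantile is
\[
q=\mu+\sigma\phi_\xi(-\log h).
\]
A randomized statistic is a function of $\mathbf X$ and of independent random numbers. It is equivariant if, for given random numbers, it commutes with increasing affine transformations of the data.

The benchmark for accuracy is the maximum likelihood estimator (MLE) without censoring. For $\xi>-1/2$, the MLE of the tail index and the log scale has asymptotic covariance $M^{-1}/k$ (Smith, 1987; Drees, Ferreira, and de Haan, 2004), where
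\[
M=\frac{1}{(1+\xi)(1+2\xi)}\begin{pmatrix}2&1\\1&1+\xi\end{pmatrix}.
\]
The delta method standard error of the resulting quantile estimator is
\begin{equation}\label{tau}
\tau_k=\sigma K^{-\xi}\phi_\xi(L)\left(\frac{\nabla^{\intercal}M^{-1}\nabla}{k}\right)^{1/2},
\qquad
\nabla=\left(\frac{\partial\log\phi_\xi(L)}{\partial\xi},\,1\right)^{\intercal}.
\end{equation}
For $\xi>0$, this is asymptotic to $\sigma h^{-\xi}(1+\xi)\xi^{-1}k^{-1/2}\log k$. Let $z_\gamma$ denote the standard normal $\gamma$ quantile. The following proposition is our main result.

\begin{proposition}\label{prop main}
Suppose Condition \ref{cond model} holds, and fix levels $0<\gamma_1<\cdots<\gamma_J<1$. There is a $k_0$, depending only on $m$, $h$, and the levels, such that for every $k\ge k_0$ and every $n$ there exist real-valued randomized equivariant statistics $\hat Q_1\le\cdots\le\hat Q_J$ with the following properties.

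(i) For all $(\mu,\sigma,\xi)\in\R\times(0,\infty)\times\R$ and all $j$,
\[
\Prob(q\le\hat Q_j)=\gamma_j,\qquad \Prob(q=\hat Q_j)=0.
\]

(ii) For every $\xi>-1/2$, as $k\to\infty$ with $n\ge K$ varying arbitrarily,
\[
\left(\frac{\hat Q_j-q}{\tau_k}\right)_{j\le J}\overset{d}{\to}\left(\mathcal Z+z_{\gamma_j}\right)_{j\le J},
\qquad \mathcal Z\sim\mathcal N(0,1).
\]
\end{proposition}

Take the levels $0.025$, $0.5$, and $0.975$, for example. Then $\hat Q_2$ is exactly median unbiased, and $[\hat Q_1,\hat Q_3]$ misses $q$ on each side with probability exactly $0.025$. Its length is $2z_{0.975}\tau_k(1+o_p(1))$, the same as that of the maximum likelihood interval. This is the sense in which we call the limits efficient.

The exact coverage transfers to general distributions under the fixed-$k$ asymptotics.

\begin{condition}\label{cond doa}
$Y_1,\ldots,Y_n$ are independent with common quantile function $Q$. For some $\xi\in\R$ and some positive function $a$, and for all $x>0$,
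\[
\frac{Q(1-x/t)-Q(1-1/t)}{a(t)}\to\phi_\xi(-\log x)\quad\text{as }t\to\infty.
\]
\end{condition}

\begin{proposition}\label{prop doa}
Suppose Condition \ref{cond doa} holds and $k\ge k_0$ is fixed. Apply the limits constructed for $n=\infty$ to the descending order statistics $Y_{(m+1)},\ldots,Y_{(m+k)}$. Then $\Prob(Q(1-h/n)\le\hat Q_j)\to\gamma_j$ as $n\to\infty$.
\end{proposition}

Condition \ref{cond doa} is the usual maximum domain of attraction assumption. It involves no second-order condition and no bound on $\xi$.

\section{The Construction\label{sec construction}}

Put $\sigma_K=\sigma\Gamma_K^{-\xi}$ and $A=\log(\Gamma_K/h)$. Then
\begin{equation}\label{renyi}
X_i-X_K=\sigma_K\phi_\xi\left(\log(\Gamma_K/\Gamma_i)\right),\qquad q-X_K=\sigma_K\phi_\xi(A).
\end{equation}
Listed in random order, the $K-1$ variables $\log(\Gamma_K/\Gamma_i)$ are independent standard exponentials, independent of $\Gamma_K$. The first ingredient is a distributional identity for a pair of such excesses.

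\begin{proposition}\label{prop pair}
Let $E,E_1,E_2$ be independent standard exponentials. For every $\xi\in\R$,
\[
\log\frac{(\phi_\xi(E_1)-\phi_\xi(E_2))^2}{\phi_\xi(E_1)\phi_\xi(E_2)}\overset{d}{=}\xi E+\eta,
\]
where $\eta$ is independent of $E$, has mean zero, and has distribution function $(1+4e^{-x})^{-1/2}$.
\end{proposition}

To use this identity under censoring, let $R=\lceil k^{0.95}\rceil$. Allocate the ranks $1,\ldots,K-1$ at random to $2R$ groups of size $m+1$ and a \emph{main sample} of size $N=K-1-2(m+1)R$, so that $N/k\to1$. The smallest excess in each group is uncensored, and it is generalized Pareto with index $\xi/(m+1)$. Pair the groups, compute the statistic of Proposition \ref{prop pair} from each pair of minima, and multiply it by $m+1$. The scale $\sigma_K$ cancels, and we obtain independent \emph{calibration variables}
\begin{equation}\label{Z}
Z_i\overset{d}{=}\xi E_i+(m+1)\eta_i,\qquad i=1,\ldots,R.
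\end{equation}
The vector $\mathbf Z$ is independent of $\Gamma_K$ and the main sample.

The second ingredient describes what can be estimated from $\mathbf Z$ without bias. For $\Omega\ge1$, let $\mathcal D_\Omega=\mathbb C\setminus\{iy:y\in\R,\ |y|\ge1/\Omega\}$. This domain consists exactly of the numbers
\begin{equation}\label{rep}
\xi=\frac{a+ib}{1+iv},\qquad a,b,v\in\R,\quad |b|<1/\Omega.
\end{equation}
With each such representation we associate $\theta=(v^2+\Omega^2b^2)^{1/2}$, which measures the departure of $\xi$ from the real point $a$. For an integer $d\ge1$, define
\[
\|g\|_{d,\Omega}=\sup_{a,b,v}\ |g(\xi)|\,(1+\theta^2)^{-d}.
\]

\begin{proposition}\label{prop unbiased}
Let $g$ be analytic on $\mathcal D_\Omega$ and real on $\R$, with $\|g\|_{d,\Omega}<\infty$. Let $\mathbf Z$ consist of any number $R$ of independent variables with the law (\ref{Z}). There is a constant $C$, depending only on $m$, such that a continuous $\delta$ with $\E_\xi[\delta(\mathbf Z)]=g(\xi)$ for all $\xi\in\R$ can be chosen to satisfy

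(i) $\sup|\delta|\le e^{Cd\Omega}\|g\|_{d,\Omega}$, if $R\ge4d$;

(ii) $\sup|\delta|\le C\|g\|_{d,\Omega}$, if $R\ge Cd\Omega^4$.
\end{proposition}

The proof uses two classical devices: the Borel transform, and deconvolution of an entire function (cf.\ Stefanski, 1989, for Gaussian noise). The important feature of (ii) is that the bound does not grow with $d$ or $\Omega$.

The third ingredient is a family of pilot limits $\tilde Q_\gamma$, nondecreasing in $\gamma$ and computed from $X_K$ and the main sample. They are defined in Appendix A.1 by smoothing a plug-in limit with polynomials. Lemma \ref{lemma pilot} applies Proposition \ref{prop unbiased} to their coverage and obtains functions $\delta_\gamma$ and positive numbers $\varepsilon_k\to0$ such that
\begin{equation}\label{error}
\Prob_\xi(q\le\tilde Q_\gamma)=\gamma+\E_\xi[\delta_\gamma(\mathbf Z)]\ \text{ for all }\xi\in\R,
\qquad \sup|\delta_\gamma|\le\varepsilon_k.
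\end{equation}

It remains to cancel the error. Let $O_0\le\cdots\le O_J$ be the $(m+J+1)$th, \ldots, $(m+1)$th largest $X_i$ in the main sample. They are uncensored, and $\beta_j=\Prob(q\le O_j)$ is free of the parameters. Set
\[
\kappa=\varepsilon_k^{1/2},\qquad \gamma_j'=\frac{\gamma_j-\kappa(\beta_{j-1}+\beta_j)/2}{1-\kappa}.
\]
With probability $1-\kappa$, report $\hat Q_j=\tilde Q_{\gamma_j'}$ for all $j$. With the remaining probability $\kappa$, report $\hat Q_j=O_j$ with conditional probability
\begin{equation}\label{coin}
\frac12-\frac{(1-\kappa)\,\delta_{\gamma_j'}(\mathbf Z)}{\kappa(\beta_j-\beta_{j-1})},
\end{equation}
and $\hat Q_j=O_{j-1}$ otherwise. The second branch is asymptotically negligible, yet its coverage varies with $\xi$ by exactly the amount needed to offset the first.

\section{The Conditional Tail Expectation\label{sec cte}}

For $0<\xi<1$, the expectation of an observation given that it exceeds $q$ is
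\[
\bar q=\mu+\frac{\sigma}{\xi}\left(\frac{h^{-\xi}}{1-\xi}-1\right).
\]
Like $q$, it is equivariant and otherwise depends only on $\xi$ and $h$. The next proposition shows that it nevertheless has no counterpart of Proposition \ref{prop main}.

\begin{proposition}\label{prop cte}
Suppose Condition \ref{cond model} holds with $n=\infty$ and $k\ge2$. Let $\hat Q'\le\hat Q$ be randomized equivariant statistics, where $\hat Q$ is real-valued and $\hat Q'$ may take the value $-\infty$.

(i) If $\Prob_\xi(q\le\hat Q)$ is constant on a nonempty open subinterval of $(0,\infty)$, then it is constant on $(0,\infty)$.

(ii) If $\Prob_\xi(\hat Q'\le\bar q\le\hat Q)$ is constant on a nonempty open subinterval of $(0,1)$, then the constant is zero.
\end{proposition}

Part (i) shows that exactness cannot be obtained locally. Requiring it for $0.4<\xi<0.6$ already requires it for arbitrarily heavy tails, which explains why our construction must control the coverage globally. Part (ii) follows from the same rigidity and the divergence of $\bar q$ at $\xi=1$. It applies even when $\xi$ is known to be far from one. Taking $\hat Q'=-\infty$ rules out exactly median unbiased equivariant estimators of $\bar q$. Conservative and nearly unbiased procedures are not affected.

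\section{Concluding Remarks\label{sec conclusion}}

This paper shows that an unknown tail index does not prevent exact inference about extreme quantiles, even when the largest observations are censored, and that exactness is compatible with the accuracy of maximum likelihood. The same is not true of the conditional tail expectation.

Several questions remain. First, the exponents in the construction were chosen to simplify the proof, and the implied $k_0$ is far beyond empirical sample sizes. The numerical method of Wang and Xiao (2020) remains the practical choice at moderate $k$. Second, we do not know whether randomization can be avoided. Third, efficiency is established in distribution, with $m$ and $h$ fixed, and we make no claim about expected length. Finally, exactness refers to the GPD and to the limit experiment. It does not remove the error of the Pareto approximation at finite $n$.

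\section*{Appendix}

In Appendix A.1 and Lemma \ref{lemma pilot}, an integer $p\ge2$ is fixed, $k$ is large, and $\gamma$ ranges over $I=[\gamma_1/2,(1+\gamma_J)/2]$. Positive constants $c$ and $C$ may change from line to line and may depend on $p$, $m$, $h$, and $I$, but not on $k$, $n$, or $\gamma$.

\subsection*{A.1 Details of the Pilot Limit}

\paragraph{A plug-in estimator.}
Let $t_j=j/\sqrt p$ for $0\le j\le p$. For $j\ge1$, let $W_j=\sigma_K\phi_\xi(B_j)$ be the $\lceil N(1-e^{-t_j})\rceil$th smallest excess in the main sample. It is uncensored for large $k$. The $B_j$ are exponential sample quantiles, so the $\sqrt k(B_j-t_j)$ are jointly asymptotically normal with covariances $e^{\min(t_i,t_j)}-1$. Define
\[
\mathbf x=(W_j/W_p)_{1\le j<p},\qquad \bar{\mathbf x}(\xi)=(\phi_\xi(t_j)/\phi_\xi(t_p))_{1\le j<p}.
\]
We repeatedly use the identity
\begin{equation}\label{logder}
\partial\log\phi_\xi(t)/\partial t=1/\phi_{-\xi}(t).
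\end{equation}
The right side increases in $\xi$ and decreases in $t>0$. In particular, $\bar x_1$ is a decreasing diffeomorphism from $\R$ onto $(0,1)$.

We apply generalized least squares to these sample quantiles, as in Ogawa (1951). Let $\mathbf l(\xi)=(\log\phi_\xi(t_j))_{1\le j\le p}$, let $\iota$ be a vector of ones, and put
\[
V_{ij}=\frac{e^{\min(t_i,t_j)}-1}{\phi_{-\xi}(t_i)\phi_{-\xi}(t_j)},\qquad
D=\left(\frac{\partial\mathbf l}{\partial\xi},\ \iota\right),\qquad
M_p=D^{\intercal}V^{-1}D.
\]
By (\ref{logder}), $D$ has rank two. With all matrices evaluated at $\tilde\xi=\bar x_1^{-1}(x_1)$, define
\[
(\hat\xi-\tilde\xi,\ \log\hat\sigma)^{\intercal}=M_p^{-1}D^{\intercal}V^{-1}\left((\log W_j)_{j\le p}-\mathbf l(\tilde\xi)\right).
\]
Both $\hat\xi$ and $\hat\sigma/W_p$ are smooth functions of $\mathbf x\in(0,1)^{p-1}$, and $(\hat\xi,\hat\sigma)=(\xi,\sigma_K)$ if $B_j=t_j$ for all $j$. The delta method gives, uniformly on compact sets of $\xi$,
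\begin{equation}\label{gls}
\sqrt k\left(\hat\xi-\xi,\ \log(\hat\sigma/\sigma_K)\right)^{\intercal}\overset{d}{\to}\mathcal N(0,M_p^{-1}).
\end{equation}

Let $s(\xi)=(\nabla^{\intercal}M_p^{-1}\nabla/k)^{1/2}$, with $\nabla$ as in (\ref{tau}). For $y>X_K+W_p$, define
\[
\ell_y=\log\frac{y-X_K}{W_p},\qquad u_y=e^{-\ell_y/L}.
\]
The plug-in estimate of $u_q$ and its standard error are
\[
\hat u(\mathbf x)=\left(\frac{W_p}{\hat\sigma\phi_{\hat\xi}(L)}\right)^{1/L},\qquad
\hat s(\mathbf x)=\frac{\hat u(\mathbf x)s(\hat\xi)}{L}.
\]
The $\xi$-derivatives of $\log\phi_\xi(L)$ are the cumulants of the density proportional to $e^{\xi t}$ on $[0,L]$, so the $j$th is $O(L^j)$. On compact sets, therefore, $c\le\sqrt k\,s\le CL$ and $c\le\hat u\le C$, and each derivative of $\sqrt k\,s$, $\hat u$, and $\hat s$ is bounded by a power of $L$.

\paragraph{Three polynomial approximations.}
First, fix a smooth $\chi$ with values in $[0,1]$ and compact support in $(0,1)^{p-1}$, equal to one near $\bar{\mathbf x}([-p-2,p+2])$. By Jackson's theorem, a $C^{101}$ function on a cube can be approximated by polynomials of degree $j$ with uniform error at most $Cj^{-101}$ times its $C^{101}$ norm. Hence there are polynomials $\pi$ and $\varpi$ of degree at most $k^{0.01}$ that are within $1/k$ of $\chi\hat u$ and $\chi\hat s+1/k$, respectively, on $[-1,2]^{p-1}$. Put $\pi_\gamma=\pi-z_\gamma\varpi$. On this cube, $\pi_\gamma$ is bounded by $C$ and nonincreasing in $\gamma$.

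Second, take a constant $C_0$ exceeding $1+|u-\pi_\gamma(\mathbf x)|$ for all $(\mathbf x,u)\in[-1,2]^p$. Let $j$ be the largest odd integer below $k^{0.51}/2$, and let $T_j(z)=\pm\sin(j\arcsin z)$ be the Chebyshev polynomial. Define the polynomial $\Psi$ by
\[
\Psi'(z)\propto\left(T_j(z/C_0)/z\right)^2,\qquad \Psi(-C_0)=0,\qquad\Psi(C_0)=1.
\]
It is increasing and has degree at most $k^{0.51}$. The normalizing integral is at least $cj$, so
\begin{equation}\label{step}
|\Psi(z)-\mathbf 1[z>0]|\le Ck^{-0.51}/|z|\quad\text{on }[-C_0,C_0].
\end{equation}

Third, take a polynomial $w$ of degree at most $k^{0.2}$ that maps $[-1,2]$ into $[0,1]$. We require $w\ge1-e^{-ck^{0.2}}$ on a fixed neighborhood of $\bar x_1([-p,p])$, and $w\le e^{-ck^{0.2}}$ on $[-1,2]\setminus\bar x_1([-p-1,p+1])$. By Hoeffding's inequality, the Bernstein polynomial on $[-1,2]$ of the indicator of $\bar x_1([-p-1/2,p+1/2])$ has these properties.

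\paragraph{The pilot.}
Define
\begin{align*}
P_\gamma(\mathbf x,u)&=\gamma+w(x_1)\left\{\Psi(u-\pi_\gamma(\mathbf x))-\gamma\right\},\\
\rho_y&=1-\frac{\ell_y}{k}\int_0^1x_1^{\,t}\,e^{-t\ell_y/k}dt.
\end{align*}
The polynomial $P_\gamma$ has degree at most $2k^{0.52}$ and maps $[-1,2]^p$ into $[0,1]$, where it is nondecreasing in $u$ and $\gamma$. The factor $\rho_y$ serves to keep the limit finite. It is the Laplace transform at $\ell_y/k$ of a variable in $(0,1]$ with survival function $x_1^t$ for $t<1$, so it decreases to zero as $y\to\infty$.

Set $H_\gamma(y)=1$ for $y\le X_K+W_p$, and $H_\gamma(y)=\rho_yP_\gamma(\mathbf x,u_y)$ otherwise. With one independent uniform variable $U$, let
\[
\tilde Q_\gamma=\sup\{y:H_\gamma(y)\ge U\}.
\]
Since $H_\gamma$ is nonincreasing and left-continuous, $H_\gamma(y)$ is the conditional probability that $\tilde Q_\gamma\ge y$. The pilot is finite, equivariant, and nondecreasing in $\gamma$.

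\subsection*{A.2 Proof}

We first prove Propositions \ref{prop pair} and \ref{prop unbiased} and two lemmas, from which Proposition \ref{prop main} follows.

\paragraph{Proof of Proposition \ref{prop pair}}
Let $G$ be one quarter of the ratio inside the logarithm. Suppose $\xi\neq0$ and condition on $t=\xi(E_1+E_2)$. Then $w=|\xi(E_1-E_2)|/2$ is uniform on $(0,|t|/2)$, and
\[
G=\frac{e^{t/2}\sinh^2w}{2\{\cosh(t/2)-\cosh w\}}
\]
increases in $w$ from $0$ to $\infty$. The equation $G=y$ is quadratic in $\cosh w$, with solution
\[
\cosh w=\sqrt{(1+y)(1+ye^{-t})}-ye^{-t/2}=\cosh\left(\arsinh\sqrt y-\arsinh\sqrt{ye^{-t}}\right).
\]
The derivative of $2\arsinh(e^{x/2})$ is $F_0(x)=(1+e^{-x})^{-1/2}$. Therefore
\[
\Prob(\log G\le x\mid t)=\frac2t\left\{\arsinh(e^{x/2})-\arsinh(e^{(x-t)/2})\right\}=\int_0^1F_0(x-tu)\,du.
\]
Thus $\log G$ is distributed as $\xi(E_1+E_2)U$ plus an independent variable with distribution function $F_0$, where $U$ is uniform. The product $(E_1+E_2)U$ is standard exponential. If $\xi=0$, then $G=U^2/(1-U^2)$ with $U=|E_1-E_2|/(E_1+E_2)$ uniform, so $\log G$ has distribution function $F_0$.

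Finally, $\eta\overset d=\log\{4U^2/(1-U^2)\}$, and a Beta integral gives
\begin{equation}\label{mgf}
\E[e^{z\eta}]=4^z\,\Gamma(1/2+z)\Gamma(1-z)/\sqrt\pi,\qquad -1/2<\Re z<1.
\end{equation}
Its derivative at zero vanishes. $\blacksquare$

\paragraph{Proof of Proposition \ref{prop unbiased}}
Normalize $\|g\|_{d,\Omega}=1$, put $\nu=4d$, and let $G_\nu$ be a Gamma$(\nu,1)$ variable.

\emph{Step 1: an estimator without noise.} Let $g_j$ be the Taylor coefficients of $g$ at zero, and define
\[
f(z)=\sum_{j\ge0}\frac{\Gamma(\nu)}{\Gamma(\nu+j)}g_jz^j.
\]
Since $g$ is analytic for $|\xi|<1/\Omega$, $f$ is entire of exponential type at most $\Omega$. Laplace's integral for $1/\Gamma$ gives
\[
f(z)=\frac{\Gamma(\nu)}{2\pi i}\int_{\Re w=\nu}e^ww^{-\nu}g(z/w)\,dw
\]
for $|z|<\nu/\Omega$. Write $w=\nu(1+iv)$. Then $z/w$ has the form (\ref{rep}) with $a+ib=z/\nu$, and $|g(z/w)|\le(1+v^2)^de^{d\Omega^2b^2}$. The formula thus extends analytically to $|\Im z|<\nu/\Omega$, where
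\[
|f(z)|\le\frac{\Gamma(\nu)e^\nu\nu^{1-\nu}}{2\pi}\,e^{d\Omega^2b^2}\int_\R(1+v^2)^{-d}dv.
\]
The first factor is $O(\sqrt d)$ by Stirling's formula, and the integral is $O(1/\sqrt d)$. Hence
\begin{equation}\label{fbound}
|f(z)|\le C\exp\left(\Omega^2(\Im z)^2/\nu\right).
\end{equation}
An entire function of type at most $\Omega$ that is bounded by $C$ on $\R$ satisfies $|f(z)|\le Ce^{\Omega|\Im z|}$ and $\sup_\R|f^{(j)}|\le C\Omega^j$ (Boas, 1954, Chapters 6 and 11). The first inequality shows that (\ref{fbound}) also holds for $|\Im z|\ge\nu/\Omega$.

Termwise integration gives $\E[f(\xi G_\nu)]=g(\xi)$ for real $|\xi|<1/\Omega$. Because $f$ is bounded on $\R$, the left side is a power of $1/|\xi|$ times a Laplace transform in $1/|\xi|$ on each open half-line. It is therefore analytic there, and the identity holds for all real $\xi$.

\emph{Step 2: removing the noise.} Let $\zeta(z)=1/\E[e^{z(m+1)\eta}]$. By (\ref{mgf}), the reflection formula, and Stirling's formula, $\zeta$ extends to an entire function of exponential type. Also $\zeta(0)=1$ and $\zeta'(0)=0$. Thus, for some $c_1\ge1$,
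\[
|\zeta(z)|\le\exp\left(c_1\min(|z|,|z|^2)\right).
\]
For a finite real vector $\lambda$, write $\prod_l\zeta(\lambda_lz)=\sum_j\zeta_jz^j$ and define $f_\lambda=\sum_j\zeta_jf^{(j)}$. The series converges uniformly on $\R$, and Cauchy's inequalities give
\begin{equation}\label{crude}
\sup_\R|f_\lambda|\le C\sum_j|\zeta_j|\Omega^j\le 2C\max_{|z|=2\Omega}\prod_l|\zeta(\lambda_lz)|.
\end{equation}
By the Paley--Wiener--Schwartz theorem, the Fourier transform of $f$ is supported in $[-\Omega,\Omega]$. So $f=f*\varphi$ for a Schwartz function $\varphi$ with compactly supported Fourier transform. Then $f_\lambda=f*\varphi_\lambda$, where the transform of $\varphi_\lambda$ is that of $\varphi$ multiplied by $\prod_l\zeta(i\lambda_l\omega)$. This multiplier is the reciprocal of the characteristic function of $(m+1)\sum_l\lambda_l\eta_l$. Consequently,
\begin{equation}\label{deconv}
\E_\xi\Big[f_\lambda\Big(\sum_l\lambda_lZ_l\Big)\Big]=\E\Big[f\Big(\xi\sum_l\lambda_lE_l\Big)\Big].
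\end{equation}
Taking $\lambda$ to consist of $\nu$ ones proves (i).

\emph{Step 3: a bound free of $d$ and $\Omega$.} Put
\[
C_1=16c_1+4,\qquad \epsilon=(16c_1C_1\Omega^3)^{-1},\qquad R_0=\lceil C_1\nu\Omega/\epsilon\rceil.
\]
Then $c_1R_0\epsilon^2\le\nu/(8\Omega^2)$ and $R_0+\nu\le Cd\Omega^4$. Mark each of the indices $1,\ldots,R_0$ independently with probability $\epsilon$. If there are at least $\nu$ marks, let $\lambda$ have entries $\epsilon$ up to and including the $\nu$th mark. If there are only $\nu'<\nu$ marks, let $\lambda$ have $R_0$ entries $\epsilon$ followed by $\nu-\nu'$ ones. Thinning a Poisson process of rate $1/\epsilon$ with probability $\epsilon$ gives a unit rate process. By this fact and lack of memory, $\sum_l\lambda_lE_l\overset d=G_\nu$ unconditionally. Hence the average $\delta(\mathbf Z)$ of $f_\lambda(\sum_l\lambda_lZ_l)$ over the marks is continuous and, by (\ref{deconv}), unbiased for $g(\xi)$.

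With at least $\nu$ marks, $\prod_l|\zeta(\lambda_lz)|\le\exp(\nu|z|^2/(8\Omega^2))$. Cauchy's inequalities with optimal radii, applied to this bound and to (\ref{fbound}), give for $j\ge1$
\[
|\zeta_j|\sup_\R|f^{(j)}|\le\left(\frac{e\nu}{4\Omega^2j}\right)^{j/2}Cj!\left(\frac{2e\Omega^2}{\nu j}\right)^{j/2}\le C\sqrt j\,2^{-j/2}.
\]
So $\sup_\R|f_\lambda|\le C$ in this case. Fewer than $\nu$ marks occur with probability at most $e^{-R_0\epsilon/8}\le e^{-C_1\nu\Omega/8}$, by Chernoff's bound. In that case (\ref{crude}) gives $\sup_\R|f_\lambda|\le Ce^{\nu/2+2c_1\nu\Omega}\le Ce^{C_1\nu\Omega/8}$. Averaging proves (ii). $\blacksquare$

\begin{lemma}\label{lemma ratio}
Let $0<t<t'\le\Omega$ and $0\le\lambda\le1$. Define $\ell(\xi)=\int_t^{t'}dy/\phi_{-\xi}(y)$ and $r(\xi)=e^{-\lambda\ell(\xi)}$, so that $r(\xi)=(\phi_\xi(t)/\phi_\xi(t'))^\lambda$ for real $\xi$. Both functions are analytic on $\mathcal D_\Omega$. With an absolute constant $C$, for every representation (\ref{rep}),
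\begin{gather*}
|\ell(\xi)|\le C(1+\theta)\ell(\Re\xi),\qquad |r(\xi)|\le C(1+\theta)r(\Re\xi),\\
|r(\xi)-r(a)|\le C\theta.
\end{gather*}
Also, $|r(\xi)-r(a)|\le C\Omega|\xi-a|$ whenever $a\in\R$ and $|\xi-a|<1/(4\Omega)$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lemma ratio}}
We claim that, for $0<y\le\Omega$,
\begin{equation}\label{phi}
\frac{\phi_{\Re\xi}(y)}{C(1+\theta)}\le|\phi_\xi(y)|\le\phi_{\Re\xi}(y).
\end{equation}
The upper bound follows from the integral defining $\phi_\xi$. If $|\xi|\le3/\Omega$, the lower bound holds because $(e^z-1)/z$ has no zero in $|z|\le3$. Otherwise, the identity $b=\Im\xi+v\Re\xi$ gives $|\xi|\le(1+\theta)|\Re\xi|+|\xi|/3$. The lower bound then follows from $|e^{\xi y}-1|\ge|e^{y\Re\xi}-1|$. Applying (\ref{phi}) to $\xi$ and $-\xi$ proves the analyticity and the first two inequalities.

On the disc $|\xi-a|<(|a|+1/\Omega)/4$ we have $|\Im\xi|<(|\Re\xi|+1/\Omega)/3$. Each point of the disc therefore has a representation with $\theta\le1$. Since $r\le1$ on $\R$, it follows that $|r|\le C$ on the disc. Schwarz's lemma now gives
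\[
|r(\xi)-r(a)|\le C|\xi-a|/(|a|+1/\Omega)
\]
there, which implies the last claim. Under (\ref{rep}), $|\xi-a|\le\theta(|a|+1/\Omega)$. This proves the third inequality for $\theta<1/4$. For larger $\theta$ it follows from the second. $\blacksquare$

\begin{lemma}\label{lemma pilot}
Let $\Delta=\log\{\hat\sigma\phi_{\hat\xi}(L)/(q-X_K)\}$, which is defined with probability tending to one, and write $s=s(\xi)$. As $k\to\infty$, the following hold uniformly in $n$ and $\gamma\in I$.

(a) Uniformly in $|\xi|\le p$, we have $\Delta/s\overset d\to\mathcal N(0,1)$ and
\[
\frac1s\log\frac{\tilde Q_\gamma-X_K}{q-X_K}=\frac\Delta s+z_\gamma+o_p(1).
\]

(b) There are continuous functions $\delta_\gamma$ satisfying (\ref{error}) with $\varepsilon_k\to0$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lemma pilot}}
\emph{Step 1: real $\xi$.} Let $|\xi|\le p+2$. By (\ref{renyi}) and (\ref{gls}),
\[
\Delta=\nabla^{\intercal}\left(\hat\xi-\xi,\ \log(\hat\sigma/\sigma_K)\right)^{\intercal}+O_p(L^2/k)-\int_L^A\frac{dt}{\phi_{-\xi}(t)}.
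\]
Here $A-L=O_p(k^{-1/2})$ and $1/\phi_{-\xi}(t)\le\max(\xi,0)+1/t$. For $\xi\ge0$, the first entry of $\nabla$ is at least $L/2$, so $s\ge cL/\sqrt k$. For $\xi<0$ we use $s\ge c/\sqrt k$. In both cases the integral is $O_p(s/L)$. Hence $\Delta/s\overset d\to\mathcal N(0,1)$ uniformly.

For fixed real $t$, let $y=X_K+(q-X_K)e^{ts}$. With probability tending to one, $y>X_K+W_p$ and $u_y=\hat u(\mathbf x)e^{(\Delta-ts)/L}$. Therefore
\[
u_y-\pi_\gamma(\mathbf x)=\frac{\hat u(\mathbf x)s}{L}\left(\frac\Delta s+z_\gamma-t+o_p(1)\right).
\]
Since $k^{0.51}s/L\to\infty$, (\ref{step}) yields
\begin{equation}\label{sharp}
\Psi(u_y-\pi_\gamma(\mathbf x))-\mathbf 1[t<\Delta/s+z_\gamma]\overset p\to0.
\end{equation}
If $|\xi|\le p$, then also $w(x_1)\overset p\to1$ and $1-\rho_y\le\ell_y/k\overset p\to0$. The events $\{\tilde Q_\gamma\ge y\}$ and $\{t<\Delta/s+z_\gamma\}$ thus differ with vanishing probability. Applying this to finite grids of $t$ proves (a).

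\emph{Step 2: analytic continuation of the coverage.} Let $\Omega_j=\log(4K/h)+j$. Define $\mathcal A_0=\{B_p<A\le\Omega_0\}$ and $\mathcal A_j=\{B_p<A,\ \Omega_{j-1}<A\le\Omega_j\}$ for $j\ge1$. The law of $(A,B_1,\ldots,B_p)$ does not depend on $\xi$. Holding these variables fixed, we regard
\[
x_i(\xi)=\frac{\phi_\xi(B_i)}{\phi_\xi(B_p)},\qquad
\ell(\xi)=\log\frac{\phi_\xi(A)}{\phi_\xi(B_p)},\qquad u(\xi)=e^{-\ell(\xi)/L}
\]
as functions of $\xi$. We do the same for $P(\xi)=P_\gamma(\mathbf x(\xi),u(\xi))$ and $\rho(\xi)=\rho_q$. Then
\begin{equation}\label{decomp}
\Prob_\xi(q\le\tilde Q_\gamma)-\gamma=(1-\gamma)\Prob(A\le B_p)+\sum_{j\ge0}g_j(\xi),
\end{equation}
where $g_j(\xi)=\E[(\rho(\xi)P(\xi)-\gamma)\mathbf 1_{\mathcal A_j}]$. The first term is a constant tending to zero.

We use Bernstein's inequality: a polynomial of degree $j$ bounded by one on $[-1,1]$ is bounded by $(|z|+\sqrt{1+|z|^2})^j\le(1+2|z|)^j$ at $z\in\mathbb C$. By Schwarz's lemma, it also differs from its value at zero by at most $Cj|z|$ when $|z|\le1/j$. These bounds apply after translation and rescaling, and coordinate by coordinate.

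On $\mathcal A_j$, Lemma \ref{lemma ratio} continues the above functions to $\mathcal D_{\Omega_j}$. It shows that $(\mathbf x(\xi),u(\xi))$ lies within $C\theta$ of $(\mathbf x(a),u(a))\in[0,1]^p$. Hence
\begin{equation}\label{Pbound}
|P(\xi)|+|\Psi(u(\xi)-\pi_\gamma(\mathbf x(\xi)))|\le2(1+C\theta)^{Ck^{0.52}}.
\end{equation}
For real $\xi$, the monotonicity of (\ref{logder}) in $t$ gives
\[
0\le1-\rho(\xi)\le\frac{\ell(\xi)}{k\log(1/x_1(\xi))}\le\frac{A-B_p}{k(B_p-B_1)}.
\]
Applying Lemma \ref{lemma ratio} to the three factors in the definition of $1-\rho$, we obtain for complex $\xi$
\begin{equation}\label{rhobound}
|1-\rho(\xi)|\le C(1+\theta)^3\min\left\{1,\frac{A}{k(B_p-B_1)}\right\}.
\end{equation}
So the integrand of $g_j$ is at most $\mathcal B(\theta)=C(1+C\theta)^{Ck^{0.52}}$ in modulus, and $g_j$ is analytic on $\mathcal D_{\Omega_j}$.

Set $d=\lceil k^{0.9}\rceil$ and $\theta_0=k^{-0.37}$. For $\theta>\theta_0$ we have $\log(1+C\theta)\le C\theta_0^{-1}\log(1+\theta^2)$, and $k^{0.52}/\theta_0=o(d)$. Thus
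\begin{equation}\label{tworanges}
\sup_{\theta\le\theta_0}\mathcal B(\theta)\le e^{Ck^{0.15}},\qquad
\sup_{\theta>\theta_0}\frac{\mathcal B(\theta)}{(1+\theta^2)^d}\le C(1+\theta_0^2)^{-d/2}\to0.
\end{equation}

\emph{Step 3: the terms $j\ge1$.} Chernoff's bound gives $\Prob(\Gamma_K>Ky)\le e^{-K(y-1-\log y)}\le e^{-Ky/4}$ for $y\ge4$ and every $n$. Hence $\|g_j\|_{d,\Omega_j}\le\exp(Ck^{0.15}-Ke^{j-1})$. By Proposition \ref{prop unbiased}(i), $\sum_{j\ge1}g_j$ has a continuous unbiased estimator bounded by
\[
\sum_{j\ge1}\exp\left(Cd\Omega_j+Ck^{0.15}-Ke^{j-1}\right)\to0.
\]

\emph{Step 4: the main term.} Since $R\ge Cd\Omega_0^4$ for large $k$, part (b) follows from Proposition \ref{prop unbiased}(ii) and (\ref{decomp}) once $\|g_0\|_{d,\Omega_0}\to0$. By (\ref{tworanges}), it suffices to prove $g_0(\xi)\to0$ uniformly over $a\in\R$ and $\theta\le\theta_0$.

Let $\mathcal T$ be the event that $|A-L|$ and all $|B_i-t_i|$ are at most $k^{-0.4}$. Then $\mathcal T\subset\mathcal A_0$ for large $k$, and binomial and Poisson tail bounds give $\Prob(\mathcal T^c)\le Ce^{-ck^{0.2}}$. By (\ref{tworanges}), $\mathcal T^c$ contributes $o(1)$ to $g_0$. We now work on $\mathcal T$, where (\ref{rhobound}) gives $\rho(\xi)=1+o(1)$.

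Suppose first that $|a|>p+2$. The function $x_1(\cdot)$ is monotone on $\R$ and is within $o(1)$ of $\bar x_1(\cdot)$ at $\pm(p+2)$. Hence $w\le e^{-ck^{0.2}}$ on an interval of fixed radius around $x_1(a)$. Bernstein's inequality and $k^{0.2}\theta_0\to0$ give $|w(x_1(\xi))|\le Ce^{-ck^{0.2}}$. With (\ref{Pbound}), this yields
\[
|P(\xi)-\gamma|\le C\exp(Ck^{0.15}-ck^{0.2})\to0.
\]

Suppose next that $|a|\le p+2$, and let $S(\xi)=u(\xi)-\pi_\gamma(\mathbf x(\xi))$. The key point is that $S$ is nearly constant in $\xi$. Indeed,
\[
\hat u(\bar{\mathbf x}(a))=(\phi_a(t_p)/\phi_a(L))^{1/L},
\]
which is the value of $u(a)$ at $B_p=t_p$ and $A=L$. The derivative bounds in Appendix A.1 therefore give $|S|\le k^{-0.39}$ on $[-p-2,p+2]$.

On a disc of radius $k^{-0.01}/\Omega_0$ around any point of this interval, $\mathbf x$ and $u$ move by at most $Ck^{-0.01}$, by Lemma \ref{lemma ratio}. Since $\pi_\gamma$ has degree at most $k^{0.01}$, we get $|S|\le C$ there. Cauchy's inequality gives $|S''|\le k^{0.03}$ on the discs of half that radius. A Taylor expansion with a real step of length $k^{-0.21}$, taken inside the interval, then yields $|S'(a)|\le Ck^{-0.18}$. Because $|\xi-a|\le C\theta_0$,
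\[
|S(\xi)-S(a)|\le C\left(k^{-0.18}\theta_0+k^{0.03}\theta_0^2\right)\le Ck^{-0.55}.
\]
The degree of $\Psi$ is at most $k^{0.51}$, so $\Psi(S(\xi))=\Psi(S(a))+o(1)$. Likewise, $|x_1(\xi)-\bar x_1(a)|\le Ck^{-0.37}$ implies $w(x_1(\xi))=w(\bar x_1(a))+o(1)$. All these bounds are uniform on $\mathcal T$. Hence
\[
g_0(\xi)=w(\bar x_1(a))\,\E\left[(\Psi(S(a))-\gamma)\mathbf 1_{\mathcal T}\right]+o(1).
\]
The expectation tends to zero uniformly, by (\ref{sharp}) with $t=0$ and tail index $a$. $\blacksquare$

\paragraph{Proof of Proposition \ref{prop main}}
First fix $p$. The difference $\beta_j-\beta_{j-1}$ is the probability that exactly $m+J+1-j$ members of the main sample have $\Gamma_i\le h$. Since $n\ge K\to\infty$ and $N/K\to1$, the number of such members converges in law to Poisson$(h)$, uniformly in $n$. Thus $\beta_j-\beta_{j-1}\ge c$ for large $k$. By Lemma \ref{lemma pilot}(b), (\ref{coin}) equals $1/2+O(\varepsilon_k^{1/2})$ and is a valid probability. Also $\gamma_j'\to\gamma_j$, so the $\gamma_j'$ are increasing and lie in $I$. The limits $\hat Q_j$ are therefore well defined, finite, equivariant, and ordered.

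Because $\mathbf Z$ is independent of $\Gamma_K$ and the main sample, (\ref{error}) and (\ref{coin}) give, for all parameter values,
\begin{align*}
\Prob(q\le\hat Q_j)&=(1-\kappa)\left(\gamma_j'+\E_\xi[\delta_{\gamma_j'}]\right)
+\kappa\,\frac{\beta_{j-1}+\beta_j}{2}-(1-\kappa)\E_\xi[\delta_{\gamma_j'}]\\
&=\gamma_j.
\end{align*}
By equivariance and (\ref{renyi}), $(\hat Q_j-X_K)/\sigma_K$ is independent of the continuous variable $A$. Hence $\Prob(q=\hat Q_j)=0$. This proves (i) for each $p$ and all large $k$.

Since $\kappa\to0$, Lemma \ref{lemma pilot}(a) shows that
\begin{equation}\label{limit}
\left(\frac{1}{s(\xi)}\log\frac{\hat Q_j-X_K}{q-X_K}\right)_{j\le J}\overset d\to(\mathcal Z+z_{\gamma_j})_{j\le J}
\end{equation}
uniformly in $n$ and $|\xi|\le p$. Choose $k_2<k_3<\cdots$ so that, for $k\ge k_p$, the construction with $p$ quantiles is well defined and the Prokhorov distance in (\ref{limit}) is at most $1/p$ for all $n$ and $|\xi|\le p$. Use that construction for $k_p\le k<k_{p+1}$, and put $k_0=k_2$. Then (i) holds for every $k\ge k_0$, and (\ref{limit}) holds for each fixed $\xi$ with $p\to\infty$.

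It remains to show that $M_p\to M$ for $\xi>-1/2$. Let $\psi(t)=(\phi_{-\xi}(t),e^{-\xi t})^{\intercal}$. The $j$th row of $D$, multiplied by $\phi_{-\xi}(t_j)$, equals $\int_0^{t_j}\psi^{\intercal}dt$. The covariance $e^{\min(t_i,t_j)}-1$ is that of a process with independent increments. Hence, for $\mathbf e\in\R^2$,
\[
\mathbf e^{\intercal}M_p\mathbf e=\sum_{j=1}^p\frac{\big(\int_{t_{j-1}}^{t_j}\mathbf e^{\intercal}\psi\,dt\big)^2}{\int_{t_{j-1}}^{t_j}e^t\,dt}
\to\int_0^\infty(\mathbf e^{\intercal}\psi)^2e^{-t}dt=\mathbf e^{\intercal}M\mathbf e.
\]
Here the Cauchy--Schwarz inequality bounds the sum by the integral, and Riemann sums on compact intervals give the matching lower limit. Finally, $s(\xi)\to0$ and $(q-X_K)/(\sigma K^{-\xi}\phi_\xi(L))\overset p\to1$. So (\ref{limit}) implies (ii). $\blacksquare$

\paragraph{Proof of Proposition \ref{prop doa}}
Center by $Q(1-1/n)$ and scale by $a(n)$. Under Condition \ref{cond doa}, the order statistics converge in law to $\mathbf X$ in the case $n=\infty$, $\mu=0$, $\sigma=1$ (de Haan and Ferreira, 2006, Chapter 2). The target converges to $q$. The conditional probability that $\hat Q_j\ge y$ given the data is a finite average over the allocations of ranks. Since $\delta_\gamma$ is continuous, this probability is continuous in $y$ and the data wherever all these numbers are distinct. That is almost surely the case at $(q,\mathbf X)$, so the procedure may be defined arbitrarily at ties. Equivariance, the continuous mapping theorem, and Proposition \ref{prop main}(i) give the claim. $\blacksquare$

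\paragraph{Proof of Proposition \ref{prop cte}}
Write $\alpha=1/\xi>0$ and apply the increasing affine map $x\mapsto\Gamma_K^\xi\{1+\xi(x-\mu)/\sigma\}$. It sends $X_i$ to $(\Gamma_K/\Gamma_i)^\xi$, $q$ to $(\Gamma_K/h)^\xi$, and $\bar q$ to $(\Gamma_K/h)^\xi/(1-\xi)$. The transformed data are determined by their log spacings $\mathbf t=(t_i)_{m<i<K}$. These are independent of $\Gamma_K$ and have density $f_\alpha(\mathbf t)=\prod_{j=m+1}^{K-1}j\alpha e^{-j\alpha t_j}$.

By equivariance, the transformed $\hat Q$ is a function of $\mathbf t$ and the random numbers $U$ that does not involve $\alpha$. Let $y(\mathbf t,U)\in[-\infty,\infty)$ be the logarithm of its positive part, and put $F(x)=\Prob(\Gamma_K\le he^x)$. The probability that $\hat Q$ is at least the target equals
\[
\mathcal C(\alpha)=\E_U\int F\left(\alpha y(\mathbf t,U)+b(\alpha)\right)f_\alpha(\mathbf t)\,d\mathbf t,
\]
where $b(\alpha)=0$ for $q$, and $b(\alpha)=\alpha\log(1-1/\alpha)$ with $\alpha>1$ for $\bar q$.

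Fix a compact interval of admissible $\alpha$. The function
\[
F(x)=1-e^{-he^x}\sum_{j<K}(he^x)^j/j!
\]
is entire and bounded on each left half-plane. For $y\le1$, $F(\alpha y+b(\alpha))$ is therefore bounded, uniformly in $y$, on discs of fixed radius around the points of the interval. For $y>1$, take discs of radius $c/y$ with $c$ small. On them the argument of $F$ has imaginary part at most one in modulus, so $|1-F|\le C\exp(-ce^{cy})$. Now
\[
\sup_{y>1}y^j\exp(-ce^{cy})\le(C\log(j+2))^j.
\]
By Cauchy's inequalities, the $j$th derivative of $F(\alpha y+b(\alpha))$ is thus at most $C^{j+1}j!\log^j(j+2)$, uniformly in $y$. Also $\int|f_\alpha|\,d\mathbf t\le C$ on discs of fixed radius, so the $j$th derivative of $f_\alpha$ has $L^1$ norm at most $C^{j+1}j!$. Leibniz's rule gives
\[
|\mathcal C^{(j)}(\alpha)|\le C^{j+1}(j\log(j+2))^j,\qquad j\ge1.
\]
Since $\sum_j1/(j\log(j+2))=\infty$, the Denjoy--Carleman theorem (Rudin, 1987, Chapter 19) applies: a function with such bounds that is constant on a subinterval is constant on the whole interval. This proves (i).

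For (ii), ties have probability zero because $\Gamma_K$ is continuous. The coverage is therefore the difference of two functions of the form $\mathcal C$, and if it is constant on a subinterval, it is constant for all $\alpha>1$. As $\alpha\downarrow1$, $b(\alpha)\to-\infty$. Since $y(\mathbf t,U)<\infty$, dominated convergence gives $\Prob_\xi(\bar q\le\hat Q)\to0$. The constant is zero. $\blacksquare$

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Boas, R. P. (1954): \emph{Entire Functions}. Academic Press.

de Haan, L., and A. Ferreira (2006): \emph{Extreme Value Theory: An Introduction}. Springer.

Drees, H., A. Ferreira, and L. de Haan (2004): ``On Maximum Likelihood Estimation of the Extreme Value Index,'' \emph{Annals of Applied Probability}, 14, 1179--1201.

Elliott, G., U. K. M\"uller, and M. W. Watson (2015): ``Nearly Optimal Tests When a Nuisance Parameter Is Present under the Null Hypothesis,'' \emph{Econometrica}, 83, 771--811.

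Linnik, Yu. V. (1968): \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.

McRobie, A. (2013a): ``Elemental Unbiased Estimators for the Generalized Pareto Tail,'' arXiv:1304.3918.

McRobie, A. (2013b): ``Probability-Matching Predictors for Extreme Extremes,'' arXiv:1307.7682.

M\"uller, U. K., and Y. Wang (2017): ``Fixed-$k$ Asymptotic Inference about Tail Properties,'' \emph{Journal of the American Statistical Association}, 112, 1334--1343.

M\"uller, U. K., and Y. Wang (2019): ``Nearly Weighted Risk Minimal Unbiased Estimation,'' \emph{Journal of Econometrics}, 209, 18--34.

Ogawa, J. (1951): ``Contributions to the Theory of Systematic Statistics, I,'' \emph{Osaka Mathematical Journal}, 3, 175--213.

Rudin, W. (1987): \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.

Scheff\'e, H. (1943): ``On Solutions of the Behrens--Fisher Problem, Based on the $t$-Distribution,'' \emph{Annals of Mathematical Statistics}, 14, 35--44.

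Smith, R. L. (1987): ``Estimating Tails of Probability Distributions,'' \emph{Annals of Statistics}, 15, 1174--1207.

Stefanski, L. A. (1989): ``Unbiased Estimation of a Nonlinear Function of a Normal Mean with Application to Measurement Error Models,'' \emph{Communications in Statistics: Theory and Methods}, 18, 4335--4358.

Wandler, D. V., and J. Hannig (2012): ``Generalized Fiducial Confidence Intervals for Extremes,'' \emph{Extremes}, 15, 67--87.

Wang, Y., and Z. Xiao (2020): ``Estimation and Inference about Tail Features with Tail Censored Data,'' arXiv:2002.09982.
\par\endgroup

\end{document}
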